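# Optimal sample complexity of learning polynomials from quantum many-body data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised learning from quantum experiments is limited by the number $N$ of labelled states and the number $T$ of copies of each. For an $m$-body, degree-$p$ polynomial of $n$-qubit expectation values with bounded coefficient norm, Chinzei et al. proved that $N=\tilde O(n^{\alpha_g}\xi^{mpD}/\epsilon^4)$ classical shadows suffice when the correlation length on a $D$-dimensional lattice is at most $\xi$. Here $\alpha_g$ measures the nonlocality of the target. We show that $N=O(mp\log n/\epsilon^2)$ and $T=O(3^mp/\epsilon^2)$ suffice for arbitrary states, and that both bounds are optimal up to absolute constants. We also determine, for large systems, the trade-off between $N$ and $T$ when training states receive fewer shots. For translationally symmetric states with finite correlation length, the optimal number of examples is $\Theta(\log(2\xi)/\epsilon^2)$, and one shot per state suffices in large systems. Finally, joint measurements remove the factor $3^m$ at a polylogarithmic cost in $N$.

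## I. Introduction

Quantum simulators can prepare many-body states that are hard to describe classically. Classical shadows [2] convert copies of such a state into a short measurement record. From labelled records, a classical algorithm can learn to predict a physical property of new states [3]. Since preparing and labelling states is expensive, one would like to know how much data this task requires.

Chinzei, Tran, Matsumoto, Endo and Oshima [1] studied this question for polynomials of Pauli expectation values. Their geometrically local quantum kernel (GLQK) uses the decay of correlations to replace the factor $n^{mp}$ in the shadow-kernel guarantee by $n^{\alpha_g}$. The exponent $\alpha_g\le mp$ counts the local regions needed to cover one term of the target. Under translation symmetry their bound does not depend on $n$. To our knowledge these are the best guarantees stated for this task, and no matching lower bounds were known.

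In this paper we determine the optimal cost (Table I). Without symmetry, the number of examples is logarithmic in $n$, and the decay of correlations does not affect it. With translation symmetry, the correlation length takes the place of $n$, and spatial averaging takes the place of repeated measurements. Our shadow-based learners use the exponentiated gradient method [4]. Section S1 describes the earlier ideas on which we rely.

**Table I.** Costs at constant failure probability, with $T$ copies of each training and test state. The GLQK entries for $N$, and both entries for Theorem 3, hide constants that depend on $m,p,D$. The parameter ranges of the lower bounds are given in Theorems S2 and S3.

| Result | States | Examples $N$ | Copies $T$ |
|---|---|---|---|
| GLQK [1] | correlation length $\xi$ | $\tilde O(n^{\alpha_g}\xi^{mpD}/\epsilon^4)$ | $O(3^m(mp)^2/\epsilon^2)$ |
| **Theorems 1, 2** | arbitrary | $\Theta(mp\log n/\epsilon^2)$ | $\Theta(3^mp/\epsilon^2)$ |
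| GLQK [1] | symmetric, length $\xi$ | $\tilde O(\xi^{mpD}/\epsilon^4)$ | $O(3^m(mp)^2/\epsilon^2)$ |
| **Theorem 3** | symmetric, length $\xi$ | $\Theta(\log(2\xi)/\epsilon^2)$ | $O(1+\xi^D/(n\epsilon^2))$ |
| **Theorems 2, 4** (joint measurements) | arbitrary | $\tilde\Theta(mp\log n/\epsilon^2)$ | $\Theta(p/\epsilon^2)$ |

## II. Results

### A. Problem: polynomial learning

Let $\mathcal G$ be the class of functions
$$g(\rho)=\sum_i c_i\prod_{j=1}^p\operatorname{tr}(P_{ij}\rho),\qquad \|g\|_1=\sum_i|c_i|\le1,$$
where each $P_{ij}$ is an $n$-qubit Pauli string of weight $|P_{ij}|\le m$, possibly the identity. A bound $\|g\|_1\le B$ is handled by rescaling the labels and replacing $\epsilon$ by $\epsilon/B$. We call a product of Pauli expectation values a *monomial*.

States $\rho_1,\dots,\rho_N$ are drawn independently from an unknown distribution $\mathcal D$. The learner knows $m$ and $p$, and receives $T$ copies of each state together with the exact label $g(\rho_i)$. It outputs a classical description of a predictor $h$, which is applied to $T'$ copies of a new state $\rho\sim\mathcal D$. The loss is
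$$L_{\mathcal D}(h)=\mathbb E\,(h-g(\rho))^2,$$
where the average includes the test measurements. A learner *succeeds* if $L_{\mathcal D}(h)\le\epsilon^2$ with probability at least $1-\delta$, for every $g\in\mathcal G$ and every admissible $\mathcal D$. Throughout, $\epsilon,\delta\in(0,1)$.

We consider two kinds of access to the copies.

- In the **shadow model**, each qubit of each copy is measured in an independent, uniformly random Pauli basis. One such measurement of a copy is a *shot*. Reference [1] uses this model with $T'=T$.
- In the **joint model**, any measurement may be made on all training copies together, and any measurement may be made on the test copies.

As in [1], a state on the periodic lattice $\mathbb Z_\ell^D$, with $n=\ell^D$, has *correlation length at most $\xi$* if
$$|\langle O_AO_B\rangle-\langle O_A\rangle\langle O_B\rangle|\le\|O_A\|\,\|O_B\|\,e^{-\operatorname{dist}(A,B)/\xi}\tag{1}$$
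for all observables supported on sets $A$ and $B$.

### B. Rigorous resource estimation for general states

**Theorem 1 (Informal).** *In the shadow model, for arbitrary states and any $T\ge4\cdot3^mp$, a learner succeeds with*
$$N=O\!\left(\frac{mp\log(4n)+\log(1/\delta)}{\epsilon^2}\Big(1+\frac{3^mp}{T\epsilon^2}\Big)\right),\qquad T'=O\!\left(\frac{3^mp}{\epsilon^2}\right).$$

With $T=T'$, this improves Theorem 1 of [1] in its dependence on each of $n,\epsilon,m,p$, and it removes assumption (1). When (1) does hold, it can be used to save computation. For fixed values of the other parameters, training then takes $O(n^{\alpha_g}\log n)$ arithmetic operations. The formal statement and proof are in Sec. S4.

### C. Matching lower bounds

Put $\lambda=3^mp$ in the shadow model and $\lambda=p$ in the joint model.

**Theorem 2 (Informal).** *For $n\ge(2mp)^2$ and small $\epsilon,\delta$, every successful learner has*
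$$N=\Omega\!\left(\frac{mp\log n+\log(1/\delta)}{\epsilon^2}\right),\qquad T'=\Omega\!\left(\frac{\lambda}{\epsilon^2}\right).$$
*If also $n^{mp}\ge\epsilon^{-8}$, then $NT=\Omega(\lambda\,mp\log n/\epsilon^4)$, however large $T'$ is.*

The constants in Theorems 1 and 2 are absolute, so the two theorems settle the setting $T=T'$ of [1]. At constant $\delta$ and for $n^{mp}\ge\epsilon^{-8}$, they also show that the whole trade-off in Theorem 1 is optimal. The first lower bound uses only product states, so no assumption on the correlation length can improve it. See Sec. S5.

### D. Rigorous resource estimation for translationally symmetric states

**Theorem 3 (Informal).** *Fix $m,p,D$ and let $\xi\ge1$ be known. For translationally symmetric states satisfying (1), a learner in the shadow model succeeds with*
$$N=O\!\left(\frac{\log(2\xi/\delta)}{\epsilon^2}\right),\qquad T=T'=\left\lceil O\!\left(\frac{\min\{1,\xi^D/n\}}{\epsilon^2}\right)\right\rceil.$$
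*For $m\ge2$ and $\xi\le\ell$, the bound on $N$ is optimal. For fixed $\xi$, so is the bound on $T'$.*

Compared with Theorem 2 of [1], the dependence of $N$ on $\xi$ falls from polynomial to logarithmic. Moreover, once $n$ exceeds a constant multiple of $\xi^D/\epsilon^2$, a single shot of each training and test state suffices, even for nonlinear targets. See Sec. S6.

### E. Beyond classical shadows

The only exponential factor left in Theorem 1 is $3^m$. By Theorem 2 it cannot be avoided with Pauli shadows. It can be avoided with other measurements.

**Theorem 4 (Informal).** *In the joint model, for arbitrary states, every $m\le n$ and $\delta=1/8$, a learner succeeds with $N=\tilde O(mp\log(4n)/\epsilon^2)$ and $T,T'=O(p/\epsilon^2)$.*

The tilde hides the cube of the logarithm of the displayed bound. In the range of Theorem 2, this is the only gap to the lower bounds. See Sec. S7.

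## III. Discussion

These results separate the roles of locality and symmetry. For targets of bounded $\ell_1$-norm, a finite correlation length saves classical computation but does not reduce the worst-case number of examples. Combined with translation symmetry, it reduces both examples and shots.

Several questions remain open. We have not determined the trade-off for $T<4\cdot3^mp$, or the few-shot trade-off when $n^{mp}<\epsilon^{-8}$. We do not claim that the dependence of $T$ on $\xi$ in Theorem 3 is optimal. The measurement in Theorem 4 comes from a minimax argument, and we do not know an efficient circuit for it.

## IV. Methods

### A. Exponentiated gradient with two estimates

Let $J$ be a finite set of features and $\pi$ a strictly positive probability vector on $J$. Example $t$ supplies a label $y_t$ and two estimates $a_t,b_t\in\mathbb R^J$ of its feature vector. Starting from $w_1=\pi$, we set
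$$r_t=\langle w_t,a_t\rangle-y_t,\qquad w_{t+1,j}=\frac{w_{t,j}\,e^{-\eta r_tb_{t,j}}}{\sum_iw_{t,i}\,e^{-\eta r_tb_{t,i}}},\tag{2}$$
and output $\bar w=N^{-1}\sum_{t=1}^Nw_t$. Each feature is included with both signs, so probability vectors represent all coefficient vectors of $\ell_1$-norm at most one.

### B. Intuitive mechanism for the theorems

For Theorem 1, we estimate the factors of a monomial from different shots and multiply the outcomes. The product is unbiased and bounded, so rule (2) pays only for the logarithm of the number of monomials.

For Theorem 2, the difficulty is that an exact real label may reveal a great deal about the target. We choose data distributions under which the label has the same law for every target. The target then affects only one expectation value, which must be estimated from shots.

For Theorem 3, we expand the target over increasing length scales. The number of features grows polynomially with the scale, while their size decays exponentially. For Theorem 4, a joint measurement selects one useful monomial per round without estimating all the others.

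---

# Supplementary Information

## S1. Related works

**Learning from quantum data.** The problem and the cluster approximation are due to [1]. Logarithmic dependence on $n$ through $\ell_1$ regression was obtained by Lewis et al. [8] for ground-state properties, and $\ell_1$ regression is used to learn observables in [9]. There the learner receives a classical input that specifies the state. Symmetry reduces the cost of ground-state prediction in [10], and concentration of spatial averages reduces the number of copies in [11]. Romancino et al. [12] train with one shot per state, but their training states are known to the learner.

**Classical regression.** Exponentiated gradient is due to Kivinen and Warmuth [4]. Fast rates at small loss appear there and in [5]. Two independent observations give unbiased gradients in [6], and Hazan and Koren [7] combine this device with multiplicative updates. Lemma 2 below is a high-probability, variance-dependent form of these arguments. For fixed $m,p$ and $T$ of order $\epsilon^{-2}$, a logarithmic upper bound in $n$ could also be derived by applying [5] to ordinary shadow estimates. Our contributions are the optimal dependence on all parameters, the trade-off with its lower bound for exact labels, and Theorems 3 and 4.

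**Other techniques.** Lemma 3 adapts the rare-point argument of [13]. The sparse packing in Sec. S5 is of the kind used for convex aggregation [14]. Lemma 5 adapts the Bayesian mutual-information approach to observable selection of Chen, O'Donnell, Pelecanos and Wright [15, App. A] (see also [16]) to weighted, nonidentical states. The iteration in Sec. S7 is a form of greedy convex approximation [17].

## S2. Estimating monomials from classical shadows

Logarithms are natural unless a base is shown, and $\tau=3^mp$.

A shot *matches* a Pauli string $P$ if its bases agree with $P$ on the support of $P$. This has probability $3^{-|P|}$. Let $o_t(P)\in\{\pm1\}$ be the product of the outcomes of shot $t$ on that support. Given any matching choice of bases, its mean is $\operatorname{tr}(P\rho)$.

The *cost* of a monomial $M(\rho)=\prod_{j=1}^s\operatorname{tr}(P_j\rho)$ is $\sum_j3^{|P_j|}$.

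**Lemma 1.** *One block of $2\tau$ shots yields, for every monomial $M$ of cost at most $\tau$, an estimator $\hat M$ with*
$$\mathbb E\hat M=M(\rho),\qquad|\hat M|\le2,\qquad\mathbb E\hat M^2\le2.$$

*Proof.* Extend the sequence of random bases indefinitely. Put $t_0=0$, and let $t_j$ be the first shot after $t_{j-1}$ that matches $P_j$. Then $\mathbb Et_s=\sum_j3^{|P_j|}\le\tau$, so Markov's inequality gives $q:=\Pr[t_s\le2\tau]\ge1/2$. The number $q$ depends only on the weights $|P_j|$. Define
$$\hat M=q^{-1}\,\mathbf 1[t_s\le2\tau]\prod_{j=1}^so_{t_j}(P_j).$$
The times $t_j$ are distinct and depend only on the bases. Given the bases, different shots have independent outcomes. Hence $\mathbb E\hat M=M(\rho)$, $|\hat M|\le1/q$ and $\mathbb E\hat M^2=1/q$. ∎

## S3. Theory of regression with noisy features

Let a feature vector $x\in[-K,K]^J$ and a label $y\in[-1,1]$ be functions of a random element $\Omega$, where $K\ge1$. Given $\Omega$, let $a,b\in[-K,K]^J$ be independent with mean $x$, and let each coordinate of $a$ have variance at most $v$. Write $\mathcal R(w)=\mathbb E(\langle w,x\rangle-y)^2$.

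**Lemma 2.** *Run (2) on $N$ independent copies of $(a,b,y)$ with $\eta=\theta/(20K^2)$, where $0<\theta\le1$. For every fixed probability vector $w^*$, with probability at least $1-\delta$,*
$$\mathcal R(\bar w)\le2\mathcal R(w^*)+\theta v+\frac{80K^2\,[\mathrm{KL}(w^*\|\pi)+\log(1/\delta)]}{\theta N}.$$

*Proof.* Define
$$Z_t=\mathrm{KL}(w^*\|w_{t+1})-\mathrm{KL}(w^*\|w_t)=\eta r_t\langle w^*,b_t\rangle+\log\sum_jw_{t,j}e^{-\eta r_tb_{t,j}}.$$
Since $|r_t|\le2K$, we have $|Z_t|\le2\eta K|r_t|\le1$. Hoeffding's lemma gives
$$Z_t\le-\eta r_t\langle w_t-w^*,b_t\rangle+\tfrac12\eta^2K^2r_t^2.$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$e^{Z_t}\le1-\eta r_t\langle w_t-w^*,b_t\rangle+5\eta^2K^2r_t^2.$$

Condition on the earlier examples and on $\Omega_t$. Put $d=\langle w_t,x_t\rangle-y_t$ and $d_*=\langle w^*,x_t\rangle-y_t$. By the independence of $a_t$ and $b_t$, the mean of $r_t\langle w_t-w^*,b_t\rangle$ is $d(d-d_*)\ge(d^2-d_*^2)/2$. By convexity of the variance, the mean of $r_t^2$ is at most $d^2+v$. Since $5\eta^2K^2=\theta\eta/4$, averaging over $\Omega_t$ gives
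$$\mathbb E[e^{Z_t}\mid\text{past}]\le\exp(-\eta\Gamma_t/4),\qquad\Gamma_t=\mathcal R(w_t)-2\mathcal R(w^*)-\theta v.$$

The quantity $\Gamma_t$ is determined by the past, so $\mathbb E\exp\sum_t(Z_t+\eta\Gamma_t/4)\le1$. By Markov's inequality the exponent is at most $\log(1/\delta)$ with probability at least $1-\delta$. Finally, $\sum_tZ_t\ge-\mathrm{KL}(w^*\|\pi)$ by telescoping, and $\mathcal R(\bar w)\le N^{-1}\sum_t\mathcal R(w_t)$ by convexity. ∎

## S4. Rigorous guarantee for general states

**Theorem S1 (Theorem 1 in the main text).** *Let $g\in\mathcal G$, and let $\mathcal M$ be a known set of monomials of cost at most $\tau$. Suppose that some $\tilde g=\sum_{M\in\mathcal M}c_MM$ has $\sum_M|c_M|\le1$ and $\mathbb E_{\mathcal D}(g-\tilde g)^2\le\epsilon^2/8$. If*
$$T\ge4\tau,\qquad T'\ge\frac{18\tau}{\epsilon^2},\qquad N\ge\frac{1280\log(2|\mathcal M|/\delta)}{\epsilon^2}\max\Big\{1,\frac{48\tau}{T\epsilon^2}\Big\},$$
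*then rule (2) yields a shadow predictor with $L_{\mathcal D}(h)\le\epsilon^2$ with probability at least $1-\delta$. One set $\mathcal M$ of size at most $(4n)^{mp}$ satisfies the hypothesis for all $g$ and $\mathcal D$.*

*Proof.* **(i) Features.** Let $\Omega=\rho$, let $x$ list the numbers $\pm M(\rho)$ for $M\in\mathcal M$, and let $\pi$ be uniform. Split each training shadow into $k=\lfloor T/(2\tau)\rfloor\ge2$ blocks and apply Lemma 1 to each. Take $b$ from the first block, and let $a$ be the average over the others. Since $T<2\tau(k+1)\le6\tau(k-1)$, Lemma 2 applies with $K=2$ and $v=2/(k-1)\le12\tau/T$.

**(ii) Training.** Let $w^*$ put mass $|c_M|$ on $\operatorname{sgn}(c_M)M$, and split any remaining mass equally between two opposite features. Then $\mathcal R(w^*)\le\epsilon^2/8$ and $\mathrm{KL}(w^*\|\pi)\le\log(2|\mathcal M|)$. Choose $\theta=\min\{1,T\epsilon^2/(48\tau)\}$. Each of the three terms in Lemma 2 is then at most $\epsilon^2/4$.

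**(iii) Prediction.** The test shadow contains at least $8/\epsilon^2$ blocks. Let $a'$ be the average of their estimates, and put $h=\langle\bar w,a'\rangle$. Given $\rho$, this has mean $\langle\bar w,x\rangle$ and variance at most $\epsilon^2/4$. Thus $L_{\mathcal D}(h)\le\mathcal R(\bar w)+\epsilon^2/4\le\epsilon^2$.

For the last claim, take all products of $p$ expectation values of weight at most $m$, with $\tilde g=g$. There are at most $(3n+1)^{mp}$ such products, and each has cost at most $\tau$. ∎

**Running time under clustering.** Once the numbers $q$ are tabulated, training takes $O(m|\mathcal M|NT)$ arithmetic operations. Assumption (1) allows a smaller set $\mathcal M$.

The *$\Delta$-cluster approximation* $g_{\rm CA}$ of [1] is defined as follows. In the support of each Pauli string, join sites at distance at most $\Delta$. Then replace the expectation value of the string by the product of the expectation values of its connected components, called clusters. Lemma 1 of [1] gives, under (1) and for $g\in\mathcal G$,
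$$|g(\rho)-g_{\rm CA}(\rho)|\le mp\,e^{-\Delta/\xi}.\tag{S1}$$

Each term of $g_{\rm CA}$ has nonidentity factors of weight at most $m$ and total weight at most $mp$. Its cost is at most $\tau$, because $3^w\le w\,3^m/m$ for $1\le w\le m$. On a given set of $s$ sites, the number of such monomials is at most
$$(1+6s)^{mp}.\tag{S2}$$
Indeed, each is encoded by $mp$ symbols. A symbol is either blank or consists of a site, a Pauli letter and a bit marking the start of a new factor.

Take $\Delta=\xi\log(\sqrt{18}\,mp/\epsilon)$, so that $\tilde g=g_{\rm CA}$ is accurate enough by (S1). As in [1], suppose that each of its terms is covered by $\alpha_g$ cubes of side $\zeta$. Given $\alpha_g$ and $\zeta$, Theorem S1 then applies with $|\mathcal M|\le n^{\alpha_g}(1+6\alpha_g\zeta^D)^{mp}$. This gives the running time stated in Sec. II B.

## S5. Lower bounds for general states

We first record two lemmas. Let $\rho_0=I/2^n$.

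**Lemma 3.** *Let $\rho_1,\dots,\rho_k$ be states and $\gamma>0$. Suppose that for every $s\in\{\pm1\}^k$ some $g\in\mathcal G$ has $g(\rho_0)=0$ and $s_ig(\rho_i)\ge\gamma$ for all $i$. If $\epsilon\le\gamma/3$ and $\delta\le1/8$, then a learner that succeeds for all distributions on $\{\rho_0,\dots,\rho_k\}$ has*
$$N\ge\frac{\gamma^2}{32\epsilon^2}\max\{k,\log(1/\delta)\},$$
*in either model and for any $T,T'$.*

*Proof.* The vectors $(g(\rho_i))_{i=1}^k$ with $g\in\mathcal G$ and $g(\rho_0)=0$ form a compact convex set. Its support function in any direction $z$ is at least $\gamma\|z\|_1$, so it contains $[-\gamma,\gamma]^k$. Hence there are targets $g_s\in\mathcal G$ with $g_s(\rho_0)=0$ and $g_s(\rho_i)=\gamma s_i$ exactly.

Put $\mu=4\epsilon^2/\gamma^2<1/2$. Give each $\rho_i$ probability $\mu/k$, give $\rho_0$ the rest, and draw $s$ uniformly. Given the sample and the learner's output, the signs of the unseen states are still uniform. Suppose that at least $k/2$ of the $\rho_i$ are unseen. The losses for two sign vectors that differ on all unseen states then sum to at least $\mu\gamma^2=4\epsilon^2$. So the learner fails with conditional probability at least $1/2$.

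If $N\mu\le k/8$, Markov's inequality shows that this situation has probability at least $3/4$, contradicting $\delta\le1/8$. Hence $N>k/(8\mu)$. Also, all $k$ states are unseen with probability $(1-\mu)^N\ge e^{-2\mu N}$. Therefore $\delta\ge e^{-2\mu N}/2$, which gives $N\ge\log(1/\delta)/(3\mu)$. ∎

Let $m_0=m$ in the shadow model and $m_0=1$ in the joint model. For $u\in[1/4,3/4]$, define the *probe*
$$\omega_u=2^{-m_0}\big(I+u^{1/p}Z^{\otimes m_0}\big),\qquad\text{so that}\quad\operatorname{tr}(Z^{\otimes m_0}\omega_u)^p=u.$$
All states below are diagonal. In the joint model we may therefore assume that every copy is first measured in the computational basis.

**Lemma 4.** *The outcome distributions of one copy of $\omega_u$ and one copy of $\omega_{u'}$ have KL divergence at most $64(u-u')^2/\lambda$.*

*Proof.* Put $a=u^{1/p}$ and $a'=(u')^{1/p}$. In the computational basis, the parity of the outcome has mean $a$, and the outcome is uniform given its parity. The KL divergence is at most the $\chi^2$ divergence, which equals $(a-a')^2/(1-a'^2)$. We have $|a-a'|\le4|u-u'|/p$ and
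$$1-a'^2\ge1-a'\ge(1-u')/p\ge1/(4p).$$
This gives the bound $64(u-u')^2/p$. In the shadow model this basis occurs with probability $3^{-m}$, and every other Pauli basis gives uniform outcomes. ∎

**Theorem S2 (Theorem 2 in the main text).** *There is an absolute constant $c>0$ such that, for $n\ge(2mp)^2$, $\epsilon\le1/100$ and $\delta\le1/8$, every successful learner satisfies:*

*(a) $N\ge c\,(mp\log n+\log(1/\delta))/\epsilon^2$;*

*(b) $T'\ge\lambda/(1024\epsilon^2)$;*

*(c) $NT\ge c\,\lambda\,mp\log n/\epsilon^4$, provided that $n^{mp}\ge\epsilon^{-8}$.*

*The hard instances are product states in (a) and in the joint model. In all cases they have correlation length at most $4p$.*

*Proof.* Label basis states by sign vectors $z$. For $|S|=mp$, the parity $\chi_S(z)=\prod_{i\in S}z_i$ is the value on $|z\rangle$ of a monomial with $p$ factors of weight $m$. That monomial vanishes on $\rho_0$.

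**(i) Number of examples.** Put $d=\lfloor\log_2(n/(mp))\rfloor\ge\frac12\log_2n$. Take $mp$ disjoint groups of qubits, each indexed by $\{0,1\}^d$. For each group $i$ and each $j\le d$, define a basis state as follows: qubit $\beta$ of group $i$ has sign $(-1)^{\beta_j}$, and all other qubits have sign $+1$.

If $S$ contains exactly the qubit $\beta^{(i)}$ from each group $i$, then $\chi_S$ equals $(-1)^{\beta^{(i)}_j}$ on state $(i,j)$. All sign patterns occur in this way. Lemma 3 with $k=mpd$ and $\gamma=1$ proves (a).

**(ii) Test copies.** Let $u=1/2\pm2\epsilon$ with equal probabilities, fix the other qubits in a basis state, and take the target whose value is $u$. Let $V$ be the total variation distance between the two laws of the test outcomes. For any prediction, the squared errors against the two labels sum to at least $8\epsilon^2$. The loss is therefore at least $4\epsilon^2(1-V)$, and success requires $V\ge3/4$. Pinsker's inequality and Lemma 4 give
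$$1<2V^2\le1024\,\epsilon^2T'/\lambda,$$
which proves (b).

**(iii) A family with uninformative labels.** Put $k=\lfloor(100\epsilon)^{-2}\rfloor$ and $Q=\lfloor\binom{n-m}{mp}/k\rfloor$. The hypotheses give
$$\binom{n-m}{mp}\ge\Big(\frac n{2mp}\Big)^{mp}\ge n^{mp/2},\qquad k\le10^{-4}n^{mp/4}.$$
Hence $Q\ge\max\{256,n^{mp/4}\}$.

Choose $k$ disjoint families, each consisting of $Q$ subsets of size $mp$ of the qubits outside the probe. A word in $[Q]^k$ selects one set $S_i$ from each family, and so defines $f=k^{-1}\sum_i\chi_{S_i}$. A Hamming ball of radius $k/2$ contains at most $2^kQ^{k/2}$ words. Greedy selection therefore gives a code $\mathcal C$ with $|\mathcal C|\ge(Q/4)^{k/2}$ and pairwise distances at least $k/2$. Parities are orthonormal for uniform $z$, so distinct $f,f'\in\mathcal C$ satisfy
$$1/k\le\mathbb E_z(f-f')^2\le2/k.\tag{S3}$$

Define $\mathcal D_f$ by drawing $z$ uniformly and, independently, $Y$ uniformly from $[5/16,11/16]$. The state is
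$$\omega_u\otimes|z\rangle\langle z|,\qquad u=Y-f(z)/16\in[1/4,3/4].$$
The target is $g_f=u/2+f(z)/32$, which is the restriction to these states of a polynomial of norm $17/32$. Its label is $Y/2$. Thus the joint law of the label and $z$ does not depend on $f$.

**(iv) An accurate predictor identifies $f$.** Let $\nu$ be the law under which $z$ is uniform and $u$ is independently uniform on $[3/8,5/8]$. Under $\mathcal D_f$ and given $z$, the variable $u$ has density $8/3$ on an interval containing $[3/8,5/8]$. Hence $\mathcal D_f\ge\frac23\nu$ for every $f$.

Let $\bar h(u,z)$ be the mean prediction. If $L_{\mathcal D_f}(h)\le\epsilon^2$, then $\|\bar h-g_f\|_{L^2(\nu)}^2\le\frac32\epsilon^2$. By (S3), distinct targets have squared distance at least $1/(1024k)>6\epsilon^2$ in $L^2(\nu)$. So $g_f$ is the unique target nearest to $\bar h$.

**(v) Information in the data.** Reveal $z$ to the learner, which can only help it. By Lemma 4 and (S3), the laws of one example under $f$ and $f'$ have KL divergence at most
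$$\frac{64T}{\lambda}\cdot\frac{\mathbb E_z(f-f')^2}{256}\le\frac{T}{2\lambda k}.$$
Fano's inequality, together with $Q\ge256$, gives
$$\frac{NT}{2\lambda k}\ge\frac78\log|\mathcal C|-\log2\ge\frac15\,k\log Q.$$
Since $k\ge(100\epsilon)^{-2}/2$ and $\log Q\ge\frac14mp\log n$, this proves (c).

**(vi) Correlation length.** The only possible correlations lie within the $m$-qubit probe, which we place on a connected set of sites. Its proper marginals are maximally mixed. So disjoint sets $A,B$ are uncorrelated unless both meet the probe and together cover it. In that case $\operatorname{dist}(A,B)=1$ and
$$\|\rho_{AB}-\rho_A\otimes\rho_B\|_1=u^{1/p}\le e^{-1/(4p)}.$$
For overlapping sets, (1) follows from the Cauchy–Schwarz inequality. ∎

## S6. Rigorous guarantee for translationally symmetric states

**Theorem S3 (Theorem 3 in the main text).** *Let $\xi\ge1$, and consider distributions over translationally symmetric states satisfying (1). There are absolute constants $C,c>0$ with the following properties.*

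*(a) A learner in the shadow model succeeds whenever*
$$N\ge C\,\frac{mpD\log(2mp\xi)+\log(1/\delta)}{\epsilon^2},\qquad T=T'\ge\frac{64(mp)^4\,3^m}{\epsilon^2}\min\Big\{1,\frac{m^2(3\xi)^D}{n}\Big\}.$$

*(b) Let $m\ge2$, $\xi\le\ell$, $\epsilon\le1/100$ and $\delta\le1/8$. In either model, every successful learner has $N\ge c\log(2\xi/\delta)/\epsilon^2$ and $T'\ge1/(1024\,n\epsilon^2)$.*

*Proof of (a).* Write $\operatorname{clip}_K$ for the projection onto $[-K,K]$.

**(i) Spatial averages.** Let $\hat o_t(P)=3^{|P|}o_t(P)$ if shot $t$ matches $P$, and $\hat o_t(P)=0$ otherwise. Let $P_x$ be the translate of $P$ by $x$. For $1\le|P|\le m$, define
$$\bar P=\operatorname{clip}_1\Big(\frac1{nT}\sum_{t=1}^T\sum_x\hat o_t(P_x)\Big).$$
This estimator depends on $P$ only up to translation. Before clipping, its mean is $\langle P\rangle$.

The covariance of $\hat o_t(P)$ and $\hat o_t(P_x)$ is at most $3^m$ in absolute value. If the supports are disjoint, it equals $\langle PP_x\rangle-\langle P\rangle\langle P_x\rangle$. In all cases its absolute value is therefore at most $3^me^{-d_x/\xi}$, where $d_x$ is the distance between the supports. Summing over pairs of support sites, and using $\sum_{j\in\mathbb Z}e^{-|j|/\xi}\le1+2\xi\le3\xi$, gives $\sum_xe^{-d_x/\xi}\le\min\{n,m^2(3\xi)^D\}$. Clipping does not increase the error, so
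$$\mathbb E(\bar P-\langle P\rangle)^2\le\sigma^2,\qquad\sigma:=\frac{\epsilon}{8(mp)^2}.\tag{S4}$$

**(ii) Expansion over scales.** For a monomial $M$ with $p$ factors of weight at most $m$, and for $k\ge1$, let $M^{(k)}$ be its cluster approximation at distance $\Delta_k=\xi\log(2^kmp)$. Let $\bar M^{(k)}$ be obtained by replacing each factor $\langle P\rangle$ of $M^{(k)}$ by $\bar P$. Put $M^{(0)}=\bar M^{(0)}=0$.

By (S1), $|M-M^{(k)}|\le2^{-k}$ for all $k\ge0$. Hence $|M^{(k)}-M^{(k-1)}|\le3\cdot2^{-k}$. Our features are
$$F_{M,k}=\operatorname{clip}_3\big(2^k(\bar M^{(k)}-\bar M^{(k-1)})\big),\qquad1\le k\le k_*:=\lceil\log_2(4/\epsilon)\rceil.$$

Each product $\bar M^{(k)}$ has at most $mp$ factors, all in $[-1,1]$. By (S4), $2^{-k}F_{M,k}$ therefore estimates $M^{(k)}-M^{(k-1)}$ with root-mean-square error at most $2mp\sigma$. For $k\ge2$, both quantities vanish unless some clusters merge at level $k$, and this happens at most $mp-1$ times. Thus
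$$\Big\|M-\sum_{k=1}^{k_*}2^{-k}F_{M,k}\Big\|_{L^2}\le2^{-k_*}+2(mp)^2\sigma\le\frac\epsilon2.\tag{S5}$$

**(iii) Evaluating the learning cost.** The clusters at level $k-1$ are obtained by splitting those at level $k$. So the function $F_{M,k}$ is determined by the list of clusters at level $k$, each taken up to translation. Each cluster can be translated to lie within distance $m\Delta_k$ of the origin. By (S2), the number $n_k$ of distinct features at level $k$ satisfies
$$\log n_k\le mp\log\big(1+6(2m\Delta_k+1)^D\big)=O\big(mpD\log(2mp\xi k)\big).$$

Give each signed feature at level $k$ the weight $2^{-k}/(2n_k)$, and normalize to obtain $\pi$. Normalization only increases the weights. For $g=\sum_Mc_MM$, let $w^*$ put mass $2^{-k}|c_M|$ on $\operatorname{sgn}(c_M)F_{M,k}$, adding the masses of coinciding features. Split the remaining mass equally between two opposite features at level one. Then $\mathcal R(w^*)\le\epsilon^2/4$ by (S5), and
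$$\mathrm{KL}(w^*\|\pi)\le\log(4n_1)+\sum_{k=1}^{k_*}2^{-k}\log(2^{k+1}n_k)=O\big(mpD\log(2mp\xi)\big).$$

Apply Lemma 2 with $\Omega$ the state together with its shadow, $a=b=x=(\pm F_{M,k})$, $K=3$, $v=0$ and $\theta=1$. Here $\mathcal R(\bar w)$ is exactly the loss of the predictor $h=\langle\bar w,x\rangle$. This proves (a).

*Proof of (b).* Apply step (ii) of Theorem S2 to the $n$-fold tensor power of $(I+uZ)/2$, with target $\langle Z_1\rangle$. This gives the bound on $T'$.

Lemma 3, with the single all-up state and the targets $\pm\langle Z_1\rangle$, gives $N\ge\log(1/\delta)/(32\epsilon^2)$. It remains to prove $N\ge c\log\xi/\epsilon^2$ for $\xi\ge1024$. Put $k=\lfloor\log_{64}(\xi/16)\rfloor\ge1$ and $R=4\cdot8^k$, so that $R^2\le\xi\le\ell$.

**(i) The states.** Let $U_x,V_x,W_x$ be independent standard Gaussians on the lattice, and let $e$ be the first unit vector. For $1\le i\le k$, put $\phi_i=2\pi8^{-i}$ and
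$$G_x=\frac{W_x}{\sqrt2}+\frac1{\sqrt{2R}}\sum_{j=0}^{R-1}\big(U_{x+je}\cos j\phi_i+V_{x+je}\sin j\phi_i\big).$$
Let $\rho_i$ be the diagonal state given by the law of $(\operatorname{sgn}G_x)_x$. It is translationally symmetric. Each $G_x$ has variance one, and the only other nonzero covariances are
$$\operatorname{Cov}(G_x,G_{x\pm re})=\tfrac12(1-r/R)\cos r\phi_i,\qquad0<r<R.$$
The covariance matrix has spectrum in $[\frac12,\frac{R+1}2]$. The lower bound comes from the term $W_x$, and the upper bound from absolute row sums.

**(ii) Correlation length.** Let $X,X'$ be linear forms in $G$ on disjoint sets $A,B$, with unit variances and correlation $\varrho$. The coefficient vectors of $X+X'$ and $X-X'$ have equal length. The spectral bounds give $1+\varrho\le(R+1)(1-\varrho)$, so $\varrho\le R/(R+2)\le e^{-1/R}$.

For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear forms [18]. Since $\rho_i$ is diagonal, only the diagonal parts of $O_A$ and $O_B$ enter (1). For observables of norm one, the left side of (1) is thus at most $e^{-1/R}$. This is at most $e^{-\operatorname{dist}(A,B)/\xi}$ when $\operatorname{dist}(A,B)<R$. At larger distances the two sets are independent. Hence (1) holds.

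**(iii) All sign patterns occur.** Given $s\in\{\pm1\}^k$, put
$$r=8^k+\tfrac12\sum_{i:\,s_i=-1}8^i\le R/2.$$
The fractional part of $r8^{-i}$ lies in $[0,\frac1{14}]$ if $s_i=1$, and in $[\frac12,\frac12+\frac1{14}]$ otherwise. Hence $s_i\cos r\phi_i\ge\cos(\pi/7)>0.9$. The arcsine formula for the signs of two Gaussians gives
$$s_i\operatorname{tr}(Z_0Z_{re}\,\rho_i)\ge\frac2\pi\arcsin\frac{0.9}4>\frac18.$$
Lemma 3 with $\gamma=1/8$ now yields $N\ge k/(2048\epsilon^2)$. ∎

## S7. Rigorous guarantee for joint measurements

We use three known results.

**Recovery [19].** For a finite-dimensional state $\rho_{ABC}$, there is a channel $\Phi$ from $B$ to $BC$ with $F(\rho_{ABC},\Phi(\rho_{AB}))\ge e^{-I(A:C|B)/2}$. Here $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

**Sampling [20].** The expectation of a continuous convex function of a sum of vectors sampled without replacement is at most its expectation under sampling with replacement.

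**Generalization [5, Theorem 1].** Consider the square loss, with predictions and labels in $[-1,1]$, for a class of worst-case Rademacher complexity $\mathfrak R_N$. With probability at least $15/16$, the expected loss of every member is at most twice its empirical loss plus $C(\mathfrak R_N^2\log^3N+1/N)$, where $C$ is absolute.

For vectors in $\mathbb R^N$, write $\langle r,r'\rangle_N=N^{-1}\sum_ir_ir'_i$ and $\|r\|_N^2=\langle r,r\rangle_N$.

**Lemma 5.** *Let $(A_j)_{j\in J}$ be observables with eigenvalues in $\{\pm1\}$, let $H=\log|J|$, and let $N$ be even. For every $r\in\mathbb R^N$ there is a measurement with outcome $\hat\jmath\in J$ such that, on every input $\sigma_1\otimes\dots\otimes\sigma_N$,*
$$\mathbb Ef(\hat\jmath)\ge\max_jf(j)-7\|r\|_N\sqrt{H/N},\qquad f(j)=\frac1N\sum_ir_i\operatorname{tr}(A_j\sigma_i).$$

*Proof.* **(i) Reduction to a prior.** Measurements with outcomes in $J$ form a compact convex set, and the regret $\max_jf(j)-\mathbb Ef(\hat\jmath)$ is continuous and affine on it. By the minimax theorem, it suffices to bound the average regret for each known, finitely supported prior on $(\sigma_i)_i$. Let $j_*$ be a maximizer of $f$, regarded as a classical register.

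**(ii) The measurement.** Put the $N$ systems in uniformly random order. Let $Q_t$ consist of the $t$th system and its original index. Since $I(j_*:Q_1\cdots Q_{N/2})\le H$, the chain rule gives some $0\le t<N/2$ with
$$I:=I(j_*:Q_{t+1}\mid Q_1\cdots Q_t)\le2H/N.$$
Apply the recovery channel for $A=Q_{t+1}$, $B=Q_1\cdots Q_t$ and $C=j_*$. Measure the recovered register $C$ to obtain $\hat\jmath$.

**(iii) Comparison with $j_*$.** Consider the following test on $AC$. Read $j$ from $C$ and the index $i$ from $Q_{t+1}$, measure $A_j$ on that system, and output $r_i$ times the outcome. Let $\mu$ and $\nu$ be the laws of the output on the true and the recovered state.

By monotonicity of the fidelity, $\sum_w(\sqrt{\mu(w)}-\sqrt{\nu(w)})^2\le2(1-e^{-I/2})\le I$. Both laws have second moment $\|r\|_N^2$. By the Cauchy–Schwarz inequality, their means differ by at most $2\|r\|_N\sqrt I$.

The mean of $\mu$ is $\mathbb Ef(j_*)$. The mean of $\nu$ is $\mathbb Ef_U(\hat\jmath)$, where $f_U$ is defined like $f$ but averages over the set $U$ of indices absent from $Q_1,\dots,Q_t$. The set $U$ is uniformly random, of size $N-t\ge N/2$. The sampling comparison, symmetrization and the maximal inequality for Rademacher sums give
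$$\mathbb E\max_j\big(f_U(j)-f(j)\big)\le2\|r\|_N\sqrt{\frac{2H}{N-t}}\le4\|r\|_N\sqrt{H/N}.$$
Adding the two errors proves the lemma, since $2\sqrt2+4<7$. ∎

**Theorem S4 (Theorem 4 in the main text).** *Let $H_0=\log(2(4n)^{mp})$ and $\delta=1/8$. In the joint model, for arbitrary states, a learner succeeds with*
$$N=O\!\Big(\frac{H_0}{\epsilon^2}\log^3\frac{2H_0}{\epsilon}\Big),\qquad T,T'=O(p/\epsilon^2).$$

*Proof.* Let $A_j$ range over the observables $\pm P_1\otimes\dots\otimes P_p$ on $p$ copies, where each Pauli string has weight at most $m$. Put $x_j(\rho)=\operatorname{tr}(A_j\rho^{\otimes p})$. Then $\log|J|\le H_0$, and $\mathcal G$ is the convex hull of the functions $x_j$. Take $N$ even, write $\kappa=\sqrt{H_0/N}$, and let $y\in\mathbb R^N$ be the vector of labels.

**(i) Algorithm.** Start with $r^{(0)}=0$. For $s=1,\dots,k$, do the following.

1. Apply Lemma 5 with $r=r^{(s-1)}$ to $p$ unused copies of each training state, obtaining $j_s$.
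2. Measure $A_{j_s}$ on $p$ further copies of each state, obtaining $o^{(s)}\in\{\pm1\}^N$.
3. Set $r^{(s)}=r^{(s-1)}+y-o^{(s)}$.

This uses $T=2pk$ copies of each state. Let $\hat g=k^{-1}\sum_sx_{j_s}\in\mathcal G$.

**(ii) Training error.** Fix the training states. Since $g$ is a convex combination of the $x_j$, in each round $\langle r^{(s-1)},y\rangle_N\le\max_jf(j)$. Given the past and $j_s$, the mean of $\langle r^{(s-1)},o^{(s)}\rangle_N$ is $f(j_s)$. Expanding the square and applying Lemma 5 gives
$$\mathbb E\|r^{(s)}\|_N^2\le\mathbb E\|r^{(s-1)}\|_N^2+14\kappa\,\mathbb E\|r^{(s-1)}\|_N+4.$$
Let $S^2=\max_{s\le k}\mathbb E\|r^{(s)}\|_N^2$. Summing over rounds gives $S^2\le14\kappa kS+4k$, so $S\le14\kappa k+2\sqrt k$. Moreover,
$$y_i-\hat g(\rho_i)=\frac{r_i^{(k)}}k+\frac1k\sum_{s=1}^k\big(o_i^{(s)}-x_{j_s}(\rho_i)\big).$$
The summands are martingale differences of variance at most one. Therefore
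$$\big(\mathbb E\|y-\hat g\|_N^2\big)^{1/2}\le14\kappa+3/\sqrt k.$$
By Markov's inequality, the empirical loss of $\hat g$ is $O(\kappa^2+1/k)$ with probability at least $15/16$.

**(iii) Prediction.** The class $\mathcal G$ is the convex hull of $|J|$ functions bounded by one, so $\mathfrak R_N=O(\kappa)$. By the generalization bound and a union bound, with probability at least $7/8$,
$$\mathbb E_{\mathcal D}(\hat g-g)^2=O(\kappa^2\log^3N+1/k).$$
On a test state, measure each of $A_{j_1},\dots,A_{j_k}$ once and average the outcomes. This uses $T'=pk$ copies, is unbiased for $\hat g$, and adds at most $1/k$ to the loss. Taking $k$ to be a large multiple of $\epsilon^{-2}$, and $N$ as stated, completes the proof. ∎
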